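# Adaptive Confidence Intervals in Transporting Experimental Evidence with Observational Data: Minimax Rates for High-Dimensional Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Zhang and Ye (2021) showed that observational data with unknown confounding cannot improve the order of the length of a valid confidence interval from a randomized trial. In their model the trial alone estimates the target effect at the parametric rate. We show that the conclusion is reversed when the trial must be transported to a different population over many covariates.

We assume an arbitrary $d$-dimensional linear model for the conditional effect and the observational regressions, bounded conditional second moments, treatment overlap, and a known bound on the target-to-trial density ratio. The trial has $n_c$ units and the observational study has $n_o\ge n_c^2$. We construct an interval that is valid in finite samples for every magnitude of confounding. When confounding happens to be absent, its expected length is at most of order
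$$n_c^{-1/2}+\min\{\sqrt d\,(d\wedge n_c)^{1/4}/n_c,\ 1\},$$
and this rate is minimax optimal over covariate distributions for every such model. The length therefore vanishes once $n_c\gg d^{2/3}$, whereas trial-only intervals need $n_c\gg d/\log d$ in the worst case. At every other level of confounding the same interval is optimal within a factor of order $\log d$. Under two-sided overlap, with $d$ polynomially larger than $n_c$, we find the exact rate at all levels of confounding, and the threshold drops to $d^{1/2}$.

*Keywords:* adaptive inference; causal inference; covariate shift; generalizability; Lewis weights; observational studies; randomized controlled trials.

## 1 Introduction

A randomized controlled trial (RCT) removes confounding, but its participants are few and may not resemble the people who will receive the treatment. A registry or claims database describes those people well, but its treatment comparisons may be confounded. An analyst who has both would like a confidence interval (CI) that is valid whatever the confounding, and shorter when the confounding happens to be small.

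Chen, Zhang and Ye (2021) formalized this wish and gave a negative answer. Point estimators can adapt to an unknown confounding bias, but valid CIs gain at most a constant factor. Their lower bound is proved in a model with a constant effect and a common covariate distribution. When the populations differ, they reweight the trial using fixed-dimensional parametric models. In both cases the trial already gives a root-$n_c$ estimator of the target effect. This leaves open the case in which help is most needed, where the trial is too small to be transported accurately by itself.

Later work has approached inference in other ways. Lin, Bickel and Ding (2026) index intervals by a postulated bound on the bias. Demirel et al. (2024) and Jung and Yang (2026) use observational predictions to reduce the error of trial-based estimators. You, Yi and Cao (2026) obtain gains for confidence balls around a vector mean. For a scalar effect with $d$ covariate strata, Zeng et al. (2024) proved an estimation lower bound of order $d/(n\log n)$, which Tan and Syrgkanis (2026) match.

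Our starting point is that checking a regression function can be easier than learning it. This principle underlies the confidence balls of Robins and van der Vaart (2006) and the regression intervals of Lee and Barber (2021). It is also related to the bias tests of Liu, Mukherjee and Robins (2020). The exponent $2/3$ is familiar from testing whether two discrete distributions are equal (Batu et al., 2013; Chan et al., 2014), and Canonne et al. (2021) treat the tolerant version of that problem. Those tests count repeated values. We need a check that works for arbitrary features and unknown covariate distributions, where no value need repeat.

We make three contributions, under the assumptions of Section 2 and with $n_o\ge n_c^2$.

1. We propose a *certified balancing* interval for any $d$-dimensional linear model. It needs no model for trial participation and no condition on leverage, eigenvalues or sparsity. Its length adapts to the root mean square of the conditional confounding bias.
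2. We prove lower bounds for every such model. They match up to constants when confounding is small, and up to a logarithm otherwise. They show that the gain over all trial-only intervals can be a power of $n_c$.
3. Under two-sided overlap and $d\ge n_c^{1+\gamma}$, we find the exact rate at all levels of confounding. We also extend the construction to generalized linear models with bounded linear predictors.

**Notations.** We write $a\wedge b$ and $a\vee b$ for the minimum and maximum, and $\|f\|_p$ for the $L^2(p)$ norm. Unless stated otherwise, the constants $c,C$ and those hidden in $\lesssim,\gtrsim,\asymp$ depend only on the numbers $\alpha,\eta,\kappa$ introduced below. For a positive semidefinite matrix $\Lambda$, let
$$\ell_\Lambda(v)=\sup_u\,(2u^\top v-u^\top\Lambda u).$$
This equals $v^\top\Lambda^+v$ when $v$ is in the range of $\Lambda$, and is infinite otherwise.

## 2 Set-up

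### 2.1 Estimand and Assumptions

Each unit has covariates $X$, a treatment $A\in\{0,1\}$ and an outcome $Y=Y(A)$. We observe two independent i.i.d. samples: $n_c$ trial units with covariate law $p$, and $n_o$ observational units with covariate law $q$. Both laws are unknown. The observational units come from the target population, and the estimand is $\beta^\star=\mathbb E[Y(1)-Y(0)]$ in that population. Fix $\alpha\in(0,1/2)$ and known constants $\eta\in(0,1/2]$ and $\kappa>1$.

**Assumption 1 (Design and Moments).** In the trial, treatment is randomized given $X$ with known probability $\pi_c(X)\in[\eta,1-\eta]$. In the observational study, $\mathbb P(A=1\mid X)\in[\eta,1-\eta]$. In both studies, $\mathbb E[Y^2\mid X,A]\le1$.

**Assumption 2 (Transportability).** The function $\tau(x)=\mathbb E[Y(1)-Y(0)\mid X=x]$ is the same in both populations, and $q\le\kappa p$.

**Assumption 3 (Linear Model).** The function $\tau$ and the observational regressions $\mu_{oa}(x)=\mathbb E[Y\mid X=x,A=a]$, $a=0,1$, belong to a known $d$-dimensional space $V=\{\theta^\top\phi:\theta\in\mathbb R^d\}$.

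Apart from the moment bound, Assumptions 1 and 2 are quantitative versions of Assumptions 1–5 of Chen, Zhang and Ye. The features $\phi$ are arbitrary. They may be raw covariates, interactions, splines or a fixed learned representation. If $X$ takes $d$ values and $\phi$ lists their indicators, Assumption 3 holds automatically. Treatment in the observational study may depend on the potential outcomes.

We have $\beta^\star=\int\tau\,dq\in[-2,2]$. In the trial, the pseudo-outcome
$$Z=\frac{AY}{\pi_c(X)}-\frac{(1-A)Y}{1-\pi_c(X)}$$
satisfies $\mathbb E[Z\mid X]=\tau(X)$ and $\mathbb E[Z^2\mid X]\le2/\eta$.

### 2.2 Confounding Bias and Minimax Length

Let $\tau_o=\mu_{o1}-\mu_{o0}\in V$, and measure confounding by
$$\Delta=\|\tau-\tau_o\|_p .$$
If several versions of $\tau_o$ in $V$ agree $q$-almost everywhere, take one that minimizes $\Delta$. Then $\Delta=0$ when there is no unmeasured confounding. When the conditional bias is constant, as in the model of Chen, Zhang and Ye, $\Delta$ is the absolute value of their bias parameter.

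Let $\mathcal P=\mathcal P_\infty$ contain all data-generating processes that satisfy Assumptions 1–3, and let $\mathcal P_{\overline\Delta}$ contain those with $\Delta\le\overline\Delta$. Following Cai and Low (2004) and Cai and Guo (2017), for $\underline\Delta\le\overline\Delta$ define
$$\mathsf{Len}^\star(\mathcal P_{\underline\Delta},\mathcal P_{\overline\Delta})=\inf_{\mathsf{CI}}\ \sup_{\mathcal P_{\underline\Delta}}\mathbb E[\mathsf{Len}(\mathsf{CI})].$$
The infimum is over intervals with coverage at least $1-\alpha$ throughout $\mathcal P_{\overline\Delta}$. An interval is *trial-only* if it ignores the observational treatments and outcomes. It may use the observational covariates, or even $q$ itself.

## 3 Statistical Inference

### 3.1 Adaptation via Certified Balancing

Suppose we reweight the trial residuals from an observational fit. The bias of the resulting estimator is the inner product of the remaining feature imbalance with the coefficient error of the fit. A bias-aware interval would assume a bound on that error (Armstrong and Kolesár, 2018). We obtain the bound from the trial instead. The difficulty is to find one coordinate system in which the imbalance is small and the coefficient error can also be bounded from the data.

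Split the trial into folds $\mathcal C_0,\dots,\mathcal C_3$ of size $n=\lfloor n_c/4\rfloor$. Split the observational sample into folds $\mathcal O_0,\mathcal O_1,\mathcal O_2$ of size $m=\lfloor n_o/3\rfloor$. If $d>n^{3/2}$, report $[-2,2]$. Otherwise put
$$\delta=\sqrt{d\wedge n}\,/\,n,$$
and let $\hat q$ be the empirical covariate law of $\mathcal O_2$.

**Step 0 (Pilot).** Fit least squares in each arm of $\mathcal O_0$. Let $\hat\tau$ be the difference of the fits, and let $\Gamma_0,\Gamma_1$ be the unnormalized Gram matrices. Define
$$S=\{x:\ \ell_{\Gamma_0}(\phi(x))\vee\ell_{\Gamma_1}(\phi(x))\le\delta,\ |\hat\tau(x)|\le3\}.$$
Put $W=(Z-\hat\tau(X))1_S(X)$ and replace $\phi$ by $\phi1_S$. Then $b(x)=\mathbb E[W\mid X=x]$ is linear in $\phi$, and
$$\beta^\star=\int_S\hat\tau\,dq+\int b\,dq+\int_{S^c}\tau\,dq.\tag{1}$$

**Step 1 (Coordinates).** Let $w_\Lambda(x)=\{1+\ell_\Lambda(\phi(x))\}^{-1/2}$, and let $\Lambda$ be the largest solution of
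$$\Lambda=\frac nm\sum_{i\in\mathcal O_1}w_\Lambda(X_i)\,\phi(X_i)\phi(X_i)^\top.\tag{2}$$
Lemma 1 shows that fixed-point iteration converges to this solution. Write
$$w=w_\Lambda,\qquad \varphi=(\Lambda^+)^{1/2}\phi,\qquad \psi=w\varphi,\qquad \mathcal L=\{x:\ell_\Lambda(\phi(x))\le1\}.$$
Note that $\|\psi\|\le1$.

**Step 2 (Balancing).** Choose weights $\gamma_i\in[0,\kappa]$ that minimize the norm of
$$r=\int_{\mathcal L}\varphi\,d\hat q-\frac1n\sum_{i\in\mathcal C_1}\gamma_i1_{\mathcal L}(X_i)\varphi(X_i).$$
Estimate $\int b\,dq$ by $\hat b=n^{-1}\sum_{i\in\mathcal C_1}\gamma_i1_{\mathcal L}(X_i)W_i$.

**Step 3 (Certificate).** Let $\bar z_j$ be the average of $W\psi(X)$ over $\mathcal C_j$, and set
$$G=I+\sum_{i\in\mathcal C_1}\psi(X_i)\psi(X_i)^\top,\qquad Q=n\,\bar z_2^\top G^{-1}\bar z_3,\qquad \hat T=(Q\vee0)+\delta .$$

Equation (2) defines a regularized form of $\ell_1$ Lewis weights (Lewis, 1978; Cohen and Peng, 2015). Step 2 is box-constrained balancing as in Huang et al. (2007), applied to residuals as in Athey, Imbens and Wager (2018). The matrix $G$ damps directions that the trial oversamples. It is a matrix analogue of the flattening device of Diakonikolas and Kane (2016).

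The next proposition describes Steps 1–3 for a generic response $W$ and feature map $\phi$. The linear model is the case $L=0$.

**Proposition 1 (Certified Error Bound).** *Let $d\le n^{3/2}$, $m\ge n^2$, $q\le\kappa p$ and $\mathbb E[W^2\mid X]\le B^2$. Suppose that some $f=\theta^\top\phi$ satisfies $|f|\le B$ and $|b-f|\le L\,bf$, $p$-almost everywhere. Then there is $C=C(\alpha,\kappa,B,L)$ such that, with probability at least $1-\alpha/4$,*
$$\Big|\hat b-\int b\,dq\Big|\le C\Big(n^{-1/2}+\sqrt{d\hat T/n}+L\hat T\Big).$$
*Moreover, $\mathbb E\hat T\le C(\|b\|_p^2+\delta)$.*

*Proof.* See Appendix A.2. ∎

In view of (1), we form the interval
$$\int_S\hat\tau\,d\hat q+\hat b\ \pm\ \Big\{2\hat q(S^c)+C\Big(n^{-1/2}+\sqrt{d\hat T/n}\Big)\Big\}.\tag{3}$$
To protect its length against heavy confounding, we compute (3) a second time with a trial pilot. That pilot regresses $Z$ on the original features in $\mathcal C_0$, with Gram matrix $\Gamma$, and uses $S=\{\ell_\Gamma(\phi)\le1,\ |\hat\tau|\le3\}$. The *certified balancing interval* is the shorter of the two, intersected with $[-2,2]$.

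Its performance depends on the threshold
$$\Delta_\star=(d\wedge n_c)^{1/4}/\sqrt{n_c}.$$

**Theorem 1 (Performance of the Certified Balancing Interval).** *Let Assumptions 1–3 hold, let $n_o\ge n_c^2$, and take the constant in (3) large enough. The interval covers $\beta^\star$ with probability at least $1-\alpha$, and*
$$\mathbb E[\mathsf{Len}]\lesssim\frac1{\sqrt{n_c}}+\min\Big\{\sqrt{\frac d{n_c}}\,(\Delta_\star+\Delta),\ \frac d{n_c},\ 1\Big\}.$$

*Proof.* See Appendix A.3. ∎

The constants do not depend on the features or on the covariate laws, and the procedure does not use $\Delta$.

### 3.2 Minimax Rate for the Length

**Theorem 2 (Minimax Lower Bounds).** *Let $V$ be any $d$-dimensional space, let $n_o$ be arbitrary, and put $\varrho=d/(n_c\log(ed))$.*

*(a) For every $\underline\Delta\ge0$,*
$$\mathsf{Len}^\star(\mathcal P_{\underline\Delta},\mathcal P)\gtrsim\frac1{\sqrt{n_c}}+\min\Big\{\sqrt{\frac d{n_c}}\,\Delta_\star,1\Big\}+\min\{\sqrt\varrho\,\underline\Delta,\varrho,1\}.$$

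*(b) If $d\le n_c$ and $\underline\Delta\ge n_c^{-1/2}$, then*
$$\mathsf{Len}^\star(\mathcal P_{\underline\Delta},\mathcal P_{\underline\Delta})\gtrsim n_c^{-1/2}+\min\{\sqrt\varrho\,\underline\Delta,\varrho\}.$$

*(c) Every trial-only interval that is valid over $\mathcal P_0$ has worst-case expected length $\gtrsim n_c^{-1/2}+(\varrho\wedge1)$ over $\mathcal P_0$.*

*Proof.* See Appendix A.5. ∎

Let $n_o\ge n_c^2$. Theorems 1 and 2(a) agree within a factor of order $\log(ed)$ for every $\underline\Delta$. For $\underline\Delta\le\Delta_\star$ they agree up to constants:
$$\mathsf{Len}^\star(\mathcal P_{\underline\Delta},\mathcal P)\asymp
\begin{cases}
n_c^{-1/2},& d\le n_c^{2/3},\\
d^{3/4}/n_c,& n_c^{2/3}\le d\le n_c,\\
d^{1/2}/n_c^{3/4},& n_c\le d\le n_c^{3/2},\\
1,& d\ge n_c^{3/2}.
\end{cases}$$

### 3.3 When Do the Observational Data Help?

Suppose that $n_c\to\infty$, that $n_o\ge n_c^2$, and that the observational study is unconfounded although the analyst does not know it. The worst-case requirements on the trial size are as follows.

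| Goal | Trial-only (necessary) | Combined (necessary and sufficient) |
|---|---|---|
| Length tends to zero | $n_c\gg d/\log(ed)$ | $n_c\gg d^{2/3}$ |
| Length of order $n_c^{-1/2}$ | $n_c\gtrsim d^2/\log^2(ed)$ | $n_c\gtrsim d^{3/2}$ |

For $d\lesssim\sqrt{n_c}$ there is no gain in order, in agreement with Chen, Zhang and Ye. Their two-point argument gives the term $n_c^{-1/2}$, which cannot be removed. What the observational data reduce is the additional cost of transporting the trial.

At $d=n_c$, the length falls from at least order $1/\log n_c$ to order $n_c^{-1/4}$. For $n_c\log n_c\lesssim d\ll n_c^{3/2}$, no trial-only interval shrinks uniformly, but the combined interval does.

Theorem 2(b) compares our interval with an oracle that is given a correct bound $\underline\Delta$ on the confounding. If $d\le n_c$ and $\underline\Delta\ge\Delta_\star$, that knowledge is worth at most a factor of order $\log(ed)$.

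## 4 Extensions

### 4.1 Two-Sided Overlap

Assumption 2 allows the trial to oversample some covariate values without limit. It is common to rule this out. Let $\mathcal P'$ and $\mathcal P'_{\underline\Delta}$ denote the subclasses in which also $p\le\kappa q$.

**Theorem 3 (Exact Rate under Two-Sided Overlap).** *Fix $\gamma>0$. Let $V$ be any $d$-dimensional space, with $d\ge n_c^{1+\gamma}$ and $n_o\ge n_c^2$. With constants that may also depend on $\gamma$,*
$$\mathsf{Len}^\star(\mathcal P'_{\underline\Delta},\mathcal P')\asymp1\wedge\Big(\underline\Delta+\frac{d^{1/4}}{\sqrt{n_c}}\Big),$$
*and a single interval attains this rate for all $\underline\Delta\ge0$. Moreover, $\mathsf{Len}^\star(\mathcal P'_{\underline\Delta},\mathcal P'_{\underline\Delta})\gtrsim1\wedge\underline\Delta$. Every trial-only interval that is valid over $\mathcal P'_0$ has worst-case expected length $\gtrsim1$ there.*

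*Proof.* See Appendix A.6. ∎

In this regime, adaptation costs only a constant factor whenever $\underline\Delta\ge d^{1/4}/\sqrt{n_c}$.

### 4.2 Generalized Linear Models

**Theorem 4 (Generalized Linear Outcomes).** *Let Assumptions 1 and 2 hold, with $n_o\ge n_c^2$. Suppose that $\mathbb E[Y(a)\mid X]=g(\theta_a^\top\phi(X))$ in both populations, where $g$ is a known $C^2$ function with $g'>0$. Let $\hat\theta_0,\hat\theta_1$ be fixed vectors, for example fits from separate observational data. Suppose that $|\theta_a^\top\phi|\vee|\hat\theta_a^\top\phi|\le B_0$ holds $p$-almost everywhere, for a known $B_0$. Then there is an interval with coverage at least $1-\alpha$ and*
$$\mathbb E[\mathsf{Len}]\lesssim n_c^{-1/2}+\min\Big\{\sqrt{d/n_c}\,(\Delta_\star+\hat\Delta)+\hat\Delta^2,\ 1\Big\}.$$
*Here $\hat\Delta=\max_a\|g(\theta_a^\top\phi)-g(\hat\theta_a^\top\phi)\|_p$ is unknown, and the constant may also depend on $g$ and $B_0$.*

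*Proof.* See Appendix A.7. ∎

Thus a trial of size $n_c\gg d^{2/3}$ can also confirm the target effect implied by a correct $d$-parameter logistic model whose risks are bounded away from zero and one.

## 5 Discussion

Observational data with unknown confounding cannot reduce the order of a trial's sampling error. They can, however, reduce by a polynomial factor the error of transporting the trial to another population. The reason is that bounding the error of an observational fit takes fewer randomized units than fitting the model again.

Several limitations remain.

- Under one-sided overlap, our bounds differ by up to a logarithm when $\underline\Delta>\Delta_\star$.
- The condition $n_o\ge n_c^2$ is sufficient, and we do not claim it is necessary.
- The lower bounds are worst cases over covariate laws and use designs with $d$ support points. Particular designs may allow shorter intervals.
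- Validity relies on the outcome model and on the bound $\kappa$.
- Our constants come from Markov's inequality, so a practical version would need sharper calibration.

## References

Armstrong, T. B. and Kolesár, M. (2018). Optimal inference in a class of regression models. *Econometrica* 86.

Athey, S., Imbens, G. W. and Wager, S. (2018). Approximate residual balancing: debiased inference of average treatment effects in high dimensions. *J. R. Stat. Soc. B* 80.

Batu, T., Fortnow, L., Rubinfeld, R., Smith, W. D. and White, P. (2013). Testing closeness of discrete distributions. *J. ACM* 60.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45.

Cai, T. T. and Low, M. G. (2004). An adaptation theory for nonparametric confidence intervals. *Ann. Statist.* 32.

Canonne, C. L., Jain, A., Kamath, G. and Li, J. (2021). The price of tolerance in distribution testing. arXiv:2106.13414.

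Chan, S.-O., Diakonikolas, I., Valiant, P. and Valiant, G. (2014). Optimal algorithms for testing closeness of discrete distributions. *SODA*.

Chen, S., Zhang, B. and Ye, T. (2021). Minimax rates and adaptivity in combining experimental and observational data. arXiv:2109.10522.

Cohen, M. B. and Peng, R. (2015). $\ell_p$ row sampling by Lewis weights. *STOC*.

Demirel, I., Alaa, A., Philippakis, A. and Sontag, D. (2024). Prediction-powered generalization of causal inferences. *ICML*.

Diakonikolas, I. and Kane, D. M. (2016). A new approach for testing properties of discrete distributions. *FOCS*.

Huang, J., Smola, A. J., Gretton, A., Borgwardt, K. M. and Schölkopf, B. (2007). Correcting sample selection bias by unlabeled data. *NIPS* 19.

Jung, Y. and Yang, S. (2026). Prediction-powered data fusion for treatment effect estimation. arXiv:2610.12332.

Lee, Y. and Barber, R. F. (2021). Distribution-free inference for regression: discrete, continuous, and in between. arXiv:2105.14075.

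Lewis, D. R. (1978). Finite dimensional subspaces of $L_p$. *Studia Math.* 63.

Lin, Z., Bickel, P. J. and Ding, P. (2026). Introducing the b-value: combining unbiased and biased estimators from a sensitivity analysis perspective. arXiv:2602.16310.

Liu, L., Mukherjee, R. and Robins, J. M. (2020). On nearly assumption-free tests of nominal confidence interval coverage for causal parameters estimated by machine learning. *Statist. Sci.* 35.

Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. *Ann. Statist.* 34.

Tan, J. and Syrgkanis, V. (2026). CausalSmith: a formally grounded, self-improving agentic framework for automated research in causal inference. arXiv:2607.22511.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory* 62.

You, L., Yi, J. and Cao, L. (2026). Honest confidence balls with auxiliary data. arXiv:2612.13856.

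Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

## Appendix A. Technical Proofs

### A.1 Two Lemmas

**Lemma 1.** *Replace $n/m$ in (2) by $N/m$, for any $N>0$. The equation has a largest solution $\Lambda$. Write $\ell=\ell_\Lambda(\phi)$ and $h=\ell/\sqrt{1+\ell}\in[0,\infty]$, and let $H=\int\min\{h,m/N\}\,dq$. Then, for every fixed $f=\theta^\top\phi$ with $|f|\le B$ $q$-almost everywhere,*
$$\mathbb EH\le\frac{4d}N,\qquad \mathbb E\,\frac{\theta^\top\Lambda\theta/N}{\int wf^2dq+d/m}\le1+B^2 .$$

*Proof.* **Existence.** We use a fixed-point iteration in the manner of Cohen and Peng (2015). Let $\Phi(\Lambda)$ denote the right side of the equation. The map $\Phi$ is monotone in the semidefinite order. For $s\in[0,1]$ we have $w_{s\Lambda}\ge\sqrt s\,w_\Lambda$, and hence $\Phi(s\Lambda)\succeq\sqrt s\,\Phi(\Lambda)$.

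The matrix $\Lambda_0=(N/m)\sum_i\phi(X_i)\phi(X_i)^\top$ dominates every value of $\Phi$. Its iterates $\Lambda_j$ therefore decrease to a limit $\Lambda$. The variational definition of $\ell$ gives $\ell_{\Lambda_j}\uparrow\ell_\Lambda$, so $\Lambda$ is a fixed point. By monotonicity,
$$D\preceq\Phi(D)\quad\Longrightarrow\quad D\preceq\Lambda.\tag{4}$$
This applies to $D=s\Lambda_0$ for small $s>0$, because every $w_{\Lambda_0}(X_i)$ is positive. Hence all $\phi(X_i)$ lie in the range of $\Lambda$.

**Stability.** Put $\xi_i=(N/m)h(X_i)$. Then $\xi_i\le1$ and $\sum_i\xi_i=\operatorname{tr}(\Lambda^+\Lambda)\le d$. The $i$th summand of $\Phi(\Lambda)$ is at most $\xi_i\Lambda$.

Use the subscript $-i$ when observation $i$ is deleted and the factor $N/m$ is kept. Since $\Lambda_{-i}\preceq\Phi(\Lambda_{-i})$, (4) gives $\Lambda_{-i}\preceq\Lambda$. In the other direction,
$$\Phi_{-i}\big((1-\xi_i)^2\Lambda\big)\succeq(1-\xi_i)\Phi_{-i}(\Lambda)\succeq(1-\xi_i)^2\Lambda .$$
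Applying (4) to $\Phi_{-i}$ gives $\Lambda_{-i}\succeq(1-\xi_i)^2\Lambda$. Consequently $w-\xi_i\le w_{-i}\le w$ everywhere, and $h_{-i}\le4h$ when $\xi_i\le1/2$.

**The two bounds.** The last inequality implies $\min\{(N/m)h_{-i}(X_i),1\}\le4\xi_i$ in all cases. Apply this to a sample of size $m+1$, in which $\mathbb E\xi_i\le d/(m+1)$. This proves the first claim.

For the second claim, note that $\theta^\top\Lambda\theta/N=m^{-1}\sum_iw(X_i)f(X_i)^2$. By exchangeability and the bounds on $w_{-1}$, the expectation is at most
$$\mathbb E\,\frac{w_{-1}(X_1)f(X_1)^2}{\int w_{-1}f^2dq+d/m}+\frac{B^2\,\mathbb E\xi_1}{d/m}.$$
The first term is at most one because $w_{-1}$ is independent of $X_1$. The second is at most $B^2$. ∎

**Lemma 2.** *Let $\psi_1,\dots,\psi_N$ be i.i.d. in the unit ball of $\mathbb R^d$. Put $\Sigma=\mathbb E\psi_1\psi_1^\top$ and $G=I+\sum_i\psi_i\psi_i^\top$. Then*
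$$\mathbb EG^{-1}\preceq(I+N\Sigma/2)^{-1},\qquad \mathbb E\|G^{-1/2}\Sigma G^{-1/2}\|_F^2\le16(d\wedge N)/N^2 .$$

*Proof.* For a fixed $D\succeq I$, the Sherman–Morrison formula gives
$$\mathbb E(D+\psi_1\psi_1^\top)^{-1}\preceq D^{-1}-\tfrac12D^{-1}\Sigma D^{-1}\preceq(D+\Sigma/2)^{-1}.$$
Applying this to one observation at a time proves the first claim.

For the second, add two more independent observations, and let $G'$ be the enlarged matrix. The quantity to be bounded equals $\mathbb E(\psi_{N+1}^\top G^{-1}\psi_{N+2})^2$. The matrix $F=(\psi_i^\top G'^{-1}\psi_j)_{i,j\le N+2}$ has eigenvalues in $[0,1]$, so $\|F\|_F^2\le d\wedge(N+2)$.

Let $P$ be the $2\times2$ matrix $(\psi_i^\top G^{-1}\psi_j)_{i,j>N}$. The corresponding block of $F$ is $I-(I+P)^{-1}$. Its off-diagonal entry is $P_{12}/\det(I+P)$, and $\det(I+P)\le4$. By exchangeability,
$$\mathbb EP_{12}^2\le16\,\frac{d\wedge(N+2)}{(N+1)(N+2)}\le\frac{16(d\wedge N)}{N^2}.\qquad∎$$

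### A.2 Proof of Proposition 1

Constants in this proof may depend on $B$ and $L$. We apply Markov's or Chebyshev's inequality a fixed number of times, sometimes conditionally. We take the constants large enough that all the resulting bounds hold together with probability at least $1-\alpha/4$.

The conditions on $d$ and $m$ give $d/m\le\delta\le n^{-1/2}$. The hypothesis on $f$ gives $b^2\vee f^2\le(1+BL)bf$. Condition on $\mathcal O_1$ where appropriate, and define
$$\vartheta=\Lambda^{1/2}\theta,\qquad z=\int b\psi\,dp,\qquad \Sigma=\int\psi\psi^\top dp,\qquad T=\int w\,bf\,dp .$$
Then $\vartheta^\top\psi=wf$ everywhere, $\vartheta^\top\varphi=f$ on $\mathcal L$, and $T=\vartheta^\top z\ge0$.

**The certificate bounds $T$.** Lemma 1 with $N=n$, together with $q\le\kappa p$, gives
$$H\lesssim d/n,\qquad \|\vartheta\|^2\lesssim n(T+\delta).\tag{5}$$
Also $\sum_{\mathcal C_1}(\vartheta^\top\psi(X_i))^2\lesssim n\int w^2f^2dp\lesssim nT$. Hence $\vartheta^\top G\vartheta\lesssim n(T+\delta)$.

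Put $\bar Q=nz^\top G^{-1}z$. The Cauchy–Schwarz inequality yields
$$T^2\le(\vartheta^\top G\vartheta)(z^\top G^{-1}z)\lesssim(T+\delta)\bar Q,$$
so $T\lesssim\bar Q+\delta$.

Let $s=\|G^{-1/2}\Sigma G^{-1/2}\|_F$. The covariance of $W\psi(X)$ is at most $B^2\Sigma$. Given $\mathcal O_1$ and $G$, the statistic $Q$ therefore has mean $\bar Q$ and
$$\operatorname{Var}(Q)\le2B^2s\bar Q+B^4s^2.\tag{6}$$
Lemma 2 gives $\mathbb Es^2\le16\delta^2$. Thus $s\lesssim\delta$ and $\bar Q\le Q+C\sqrt{\delta\bar Q+\delta^2}$. It follows that $\bar Q\lesssim\hat T$, and hence
$$T+\delta\lesssim\hat T.\tag{7}$$

**The estimation error.** With sums over $\mathcal C_1$,
$$\begin{aligned}
\hat b-\int b\,dq={}&\Big[\frac1n\sum_i\gamma_i1_{\mathcal L}(X_i)(W_i-b(X_i))+\int_{\mathcal L}f\,d(\hat q-q)\Big]\\
&+\Big[\frac1n\sum_i\gamma_i1_{\mathcal L}(X_i)(b-f)(X_i)-\int_{\mathcal L}(b-f)\,dq\Big]-r^\top\vartheta-\int_{\mathcal L^c}b\,dq .
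\end{aligned}$$
The weights depend only on covariates, so the first bracket is $\lesssim n^{-1/2}$ in absolute value. On $\mathcal L$ we have $|b-f|\le\sqrt2Lw\,bf$, so the second bracket is $\lesssim LT$ in absolute value.

The weights $\gamma_i=(dq/dp)(X_i)$ are feasible in Step 2, and they make $r$ centered. On $\mathcal L$ we have $\|\varphi\|^2\le\sqrt2h$ and $h\le1\le m/n$. The minimizing weights therefore satisfy
$$\mathbb E[\|r\|^2\mid\mathcal O_1]\le\Big(\frac\kappa n+\frac1m\Big)\int_{\mathcal L}\|\varphi\|^2dq\lesssim\frac Hn .$$
By (5), $|r^\top\vartheta|\lesssim\sqrt{d(T+\delta)/n}$.

On $\mathcal L^c$ we have $1/w\le2h$. Splitting according to whether $h\le m/n$, we get
$$\int_{\mathcal L^c}|b|\,dq\le\Big(2H\int wb^2dq\Big)^{1/2}+\frac{BnH}m\lesssim\sqrt{\frac{dT}n}+\frac dm .$$
Adding these bounds and using (7) proves the first claim.

**The size of the certificate.** For every $v$ we have $|v^\top z|\le\|b\|_p(v^\top\Sigma v)^{1/2}$. Lemma 2 then gives
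$$\mathbb E[\bar Q\mid\mathcal O_1]\le n\sup_v\Big(2v^\top z-\frac n2v^\top\Sigma v\Big)\le2\|b\|_p^2 .$$
By (6), $\mathbb E(Q\vee0)\le2\mathbb E\bar Q+B^2\mathbb Es\le4\|b\|_p^2+4B^2\delta$. ∎

### A.3 Proof of Theorem 1

If $d>n^{3/2}$, the claimed bound is of constant order and there is nothing to prove. Otherwise Proposition 1 applies, since $m\ge n^2$.

Condition on either pilot and take $L=0$. Both $\int_S\hat\tau\,d\hat q$ and $\hat q(S^c)$ are unbiased with variance $\lesssim1/m$. Since $|\tau|\le2$, identity (1) shows that (3) has coverage at least $1-\alpha/2$. A union bound gives the coverage of the shorter interval. Each of the two intervals has expected length at most a constant times
$$n^{-1/2}+\sqrt{d/n}\,\Big(\delta+\mathbb E\int_S(\tau-\hat\tau)^2dp\Big)^{1/2}+\mathbb Eq(S^c).\tag{8}$$

We use a standard leverage bound. Let $\Gamma$ be the Gram matrix of $N$ i.i.d. vectors, and let $v$ be an independent copy. Among all $N+1$ vectors, the leverage of $v$ is $\ell_\Gamma(v)/(1+\ell_\Gamma(v))$, and the leverages sum to at most $d$. Hence
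$$\mathbb E\min\{\ell_\Gamma(v),1\}\le2d/N.\tag{9}$$
If $\ell_\Gamma(v)<\infty$, the least squares prediction at $v$ is unbiased given the design. Its variance is at most $\ell_\Gamma(v)$ times the bound on the noise variance.

**Observational pilot.** Let $S_0$ be defined like $S$ but without the condition $|\hat\tau|\le3$. Applying (9) to the vectors $1\{A=a\}\phi(X)$ gives $\mathbb Eq(S_0^c)\le4d/(\eta m\delta)$.

At every point of $S_0$, the conditional mean of $(\hat\tau-\tau_o)^2$ is at most $2\delta$. Since $|\tau_o|\le2$ $q$-almost everywhere, this gives $\mathbb Eq(S_0\setminus S)\le2\delta$. It also gives $\mathbb E\int_S(\tau-\hat\tau)^2dp\lesssim\Delta^2+\delta$.

Finally, $d/(m\delta)\le\sqrt{d\delta/n}$ because $m\ge n^2$ and $d\le n^{3/2}$. So (8) is $\lesssim n^{-1/2}+\sqrt{d/n}\,(\sqrt\delta+\Delta)$.

**Trial pilot.** With $S_0=\{\ell_\Gamma(\phi)\le1\}$, (9) shows that $\mathbb Ep(S_0^c)$ and $\mathbb E\int_{S_0}(\hat\tau-\tau)^2dp$ are both $\lesssim d/n$. Hence $\mathbb Eq(S^c)\lesssim d/n$. Since $\delta\le d/n$, (8) is $\lesssim n^{-1/2}+d/n$.

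The theorem follows because $n\asymp n_c$ and $\sqrt\delta\asymp\Delta_\star$. ∎

### A.4 A Reduction for the Lower Bounds

In all lower bounds we write $n=n_c$ and $k=d\wedge n$.

Choose points $x_1,\dots,x_d$ at which the vectors $\phi(x_j)$ are linearly independent. Every function on these points extends to an element of $V$. Given laws $p,q$ on these points and numbers $|b_j|\le1/2$, define a data-generating process as follows.

- In the observational study, $A$ and $Y$ are independent fair coins given $X$.
- At $x_j$, the unobserved outcome $Y(1)$ of an observational control unit is Bernoulli$(1/2+b_j)$. The unobserved outcome $Y(0)$ of a treated unit is Bernoulli$(1/2-b_j)$.
- The trial has the same law of potential outcomes given $X$.

Then $\tau(x_j)=b_j$ and $\tau_o=0$, and the law of the observational data depends only on $q$. The trial data reduce by sufficiency to $X$ and the sign $(2A-1)(2Y-1)$, which has mean $b_j$ at $x_j$.

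If the observational treatment is replaced by an independent fair coin, we obtain a process with $\Delta=0$ and the same $q$, trial law and $\beta^\star$. So **every lower bound below also holds for trial-only intervals over the unconfounded class.**

We use the usual two-prior argument. Suppose that $\beta^\star\le\beta_0$ under one prior and $\beta^\star\ge\beta_0+g$ under another. Suppose also that the two laws of the data are within total variation $(1-2\alpha)/2$. Under the first prior, a valid interval then contains $[\beta_0,\beta_0+g]$ with probability at least $(1-2\alpha)/2$. Its expected length is therefore $\gtrsim g$.

Let $p=q$ be a point mass, and compare $b=0$ with $b=c(\overline\Delta\wedge n^{-1/2})$. This gives
$$\mathsf{Len}^\star(\mathcal P_0,\mathcal P_{\overline\Delta})\gtrsim\overline\Delta\wedge n^{-1/2},\tag{10}$$
and the same holds for the primed classes.

For a law $\Pi$ of $(\lambda,b)$, let $P_\Pi$ be the law of the following observation. Draw $(\lambda,b)$, draw $N\sim\mathrm{Poisson}(\lambda)$, and record $N$ independent signs with mean $b$.

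**Lemma 3.** *There is $c_0=c_0(\alpha)>0$ with the following property. Let $c_1>0$, $B\le1/2$ and $\Delta_0\le\Delta_1$. Let $\Pi_0,\Pi_1$ be laws on $[\epsilon,\infty)\times[-B,B]$ such that, for $v=0,1$,*
$$\int\lambda\,d\Pi_v\le\frac nd,\qquad \int\lambda b^2d\Pi_v\le\frac nd\Delta_v^2,\qquad \int b\,d(\Pi_1-\Pi_0)\ge c_1B,\qquad \chi^2(P_{\Pi_1},P_{\Pi_0})\le\frac{c_0}d .$$
*If $d\ge d_0(\alpha,c_1)$, then $\mathsf{Len}^\star(\mathcal P_{\Delta_0},\mathcal P_{\Delta_1})\gtrsim c_1Bd\epsilon/n$. If $\lambda\le\kappa\epsilon$ under both laws, the same holds for the primed classes.*

*Proof.* Let $M$ be a large constant. For $j<d$, put $q_j=\epsilon/(Mn)$ and draw $(\lambda_j,b_j)$ independently from $\Pi_v$. Put the remaining $q$-mass, which is at least $1-1/M$, on $x_d$. Set $(\lambda_d,b_d)=(Mn,0)$ and $p_j=\lambda_j/\sum_i\lambda_i$. Consider the event
$$\sum_{j<d}\lambda_j\le(\kappa-1)Mn,\qquad \sum_j\lambda_jb_j^2\le Mn\Delta_v^2,\qquad \Big|\frac1{d-1}\sum_{j<d}b_j-\int b\,d\Pi_v\Big|\le\frac{c_1B}4 .$$
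It fails with probability at most $1/((\kappa-1)M)+1/M+16/(c_1^2(d-1))$.

On this event $q\le\kappa p$ and $\Delta\le\Delta_v$. If $\lambda\le\kappa\epsilon$ and $M\ge\kappa/(\kappa-1)$, then also $p\le\kappa q$. Once both priors are conditioned on their events, their values of $\beta^\star$ are separated by at least $c_1B(d-1)\epsilon/(2Mn)$.

Suppose first that we observe Poisson$(\lambda_j)$ trial units at each $x_j$. Before conditioning, the two mixture laws have $\chi^2$-divergence at most $e^{c_0}-1$. There are at least $n$ units except with probability $4/M$, and $n$ of them chosen at random form an i.i.d. trial sample. Conditioning a prior changes the law of the data by at most the failure probability above. So the total variation is at most $(1-2\alpha)/2$ when $c_0$ is small and $M,d_0$ are large. ∎

**Lemma 4.** *Let $\sigma=\Pi_1-\Pi_0$ have compact support, and put $m_t=\max_{0\le j\le t}|\int\lambda^tb^jd\sigma|$. Suppose that $P_{\Pi_0}$ gives each sign sequence of length $N$ probability at least $\omega_N2^{-N}$, where $\omega_N>0$ is nonincreasing. Then*
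$$\chi^2(P_{\Pi_1},P_{\Pi_0})^{1/2}\le\sum_{t\ge0}\frac{3^tm_t}{t!\sqrt{\omega_t}} .$$

*Proof.* Let $c_{N,j}=\int e^{-\lambda}\lambda^Nb^j\,d\sigma/N!$. At a sign sequence $(s_1,\dots,s_N)$, the two probabilities differ by $2^{-N}\sum_{I\subseteq[N]}c_{N,|I|}\prod_{i\in I}s_i$. By orthogonality,
$$\chi^2\le\sum_N\omega_N^{-1}2^N\max_{j\le N}c_{N,j}^2 .$$
Expanding the exponential gives $|c_{N,j}|\le\sum_{t\ge N}m_t/(N!(t-N)!)$. Take square roots termwise, and use $\omega_N\ge\omega_t$ and $1+\sqrt2\le3$. ∎

### A.5 Proof of Theorem 2

By (10), we may assume $d\ge d_0$.

Let $\rho$ be uniform on the two points $(\epsilon,B)$ and $(2\epsilon,-B/2)$. Then $\int\lambda b\,d\rho=0$ and $\int b\,d\rho=B/4$. In words, the bias averages to zero in the trial but not in the target population. For any measure on pairs $(\lambda,b)$, a superscript $0$ denotes its image under $(\lambda,b)\mapsto(\lambda,0)$.

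Let $\mathsf M$ be the law of $(\epsilon+E,0)$, where $E$ is standard exponential and $\epsilon\le1$. This component hides repeated covariate values, as in lower bounds for closeness testing. Given a signed measure $\nu$ with total mass zero and total variation at most $1/8$, define
$$\Pi_0=\frac k{4d}\mathsf M+\frac12\rho^0+\frac12|\nu|+(\text{remaining mass at }(\epsilon,0)),\qquad \Pi_1=\Pi_0+\frac12(\rho-\rho^0-\nu).$$
Both are probability measures. If $\nu$ is supported on $|b|\le B$, then $\int b\,d(\Pi_1-\Pi_0)\ge B/16$. The component $\mathsf M$ lets us take $\omega_N=2^{-N}k/(8ed)$ in Lemma 4, so
$$d\,\chi^2\le\frac{Cd^2}k\Big(\sum_t\frac{5^tm_t}{t!}\Big)^2.\tag{11}$$

**Case A. No confounding.** Take $\nu=0$, $B=1/2$ and $\epsilon=c\min\{k^{1/4}/\sqrt d,\ n/d\}$. Then $m_0=m_1=0$ and $m_t\le(2\epsilon)^t$. The right side of (11) is at most $Cd^2\epsilon^4/k\le Cc^4$. Also $\int\lambda\,d\Pi_v\le n/(2d)+2\epsilon\le n/d$. For small $c$, Lemma 3 with $\Delta_0=0$ and $\Delta_1=\infty$ gives
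$$\mathsf{Len}^\star(\mathcal P_0,\mathcal P)\gtrsim\min\{\sqrt d\,k^{1/4}/n,\ 1\}.$$

**Case B. Positive confounding.** We match moments by duality, as in Wu and Yang (2016) and Canonne et al. (2021). Let $K=K_0+\lceil\log_2d\rceil$ for a large constant $K_0\ge30$. Let $0<a\le B\le1/2$, let $u>0$ be small, and put $\epsilon=ua/(KB)$.

Consider polynomials $F(\lambda,b)=\sum_{t=1}^K\lambda^tP_t(b)$ with $\deg P_t\le t$. Suppose that $|F|\le\lambda$ on the rectangle
$$\mathcal R=[1/K,\ K/30]\times[-a,a].$$
By the Markov brothers' inequality, the $l$th derivative of $F/\lambda$ in $\lambda$ is at most $(120K)^l$ in absolute value on $\mathcal R$. Taylor expansion from $\lambda=1/K$ to $\lambda=0$ gives $|P_t(b)|\le e^{120}(120K)^{t-1}$ for $|b|\le a$. By the extremal growth of Chebyshev polynomials, passing to $|b|\le B$ costs a factor of at most $(2B/a)^t$.

The term $t=1$ integrates to zero against $\rho-\rho^0$. Hence, for $u\le1/960$,
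$$\Big|\int F\,d(\rho-\rho^0)\Big|\le\frac CK\sum_{t\ge2}(480u)^t\le\frac{Cu^2}K .$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $\mathcal R$ that agrees with $\rho-\rho^0$ on this space of polynomials and satisfies
$$\int\lambda\,d|\nu|\le Cu^2/K .$$
Replace $\nu$ by $\nu-\nu^0$. This preserves both properties, with a larger $C$, and makes the total mass zero. Since $\lambda\ge1/K\ge\epsilon$ on $\mathcal R$, the total variation is at most $Cu^2\le1/8$.

Now $m_t=0$ for $t\le K$, and $m_t\le2(K/30)^t$ for $t>K$. Since $5e/30<1/2$, the sum in (11) is at most $2^{1-K}$. So $d\chi^2\le c_0$ when $K_0$ is large. With $y=d/(nK)\asymp\varrho$, we have
$$\frac dn\int\lambda\,d\Pi_v\le\frac12+\frac{2uay}B+Cu^2y,\qquad \frac dn\int\lambda b^2d\Pi_0\le Ca^2u^2y,\qquad \frac{Bd\epsilon}n=uay .$$

- If $y\le1$, take $u=c$ and $a=B=\frac12\min\{1,\underline\Delta/\sqrt y\}$. For both priors, $(d/n)\int\lambda b^2d\Pi_v\le a^2y(2c+Cc^2)\le\underline\Delta^2$. Lemma 3 gives $\mathsf{Len}^\star(\mathcal P_{\underline\Delta},\mathcal P_{\underline\Delta})\gtrsim\min\{y,\underline\Delta\sqrt y\}$.
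- If $y>1$, take $u=c/\sqrt y$, $B=1/2$ and $a=\frac12\min\{\underline\Delta,y^{-1/2}\}$. Lemma 3 gives $\mathsf{Len}^\star(\mathcal P_{\underline\Delta},\mathcal P)\gtrsim\min\{\underline\Delta\sqrt y,1\}$.

**Conclusion.** The minimax length is nondecreasing in each of its two classes. So (10) and Cases A and B prove (a). If $d\le n$ then $y\le1$, and (10) and Case B prove (b). Part (c) follows from (10), Case B with $\underline\Delta=1$, and the remark on trial-only intervals in Appendix A.4. ∎

### A.6 Proof of Theorem 3

**Upper bound.** Here $n$ and $m$ are again the fold sizes. If $d>n^2$, report $[-2,2]$. Otherwise put $\delta=\sqrt d/n$, so that $d/m\le\delta\le1$. Use only the observational pilot, and make four changes to the procedure.

- Use the leverage threshold $1$ in Step 0.
- Use the factor $d/m$ in (2).
- Set $\hat b=0$.
- Build $G$ from $d$ covariate values of $\mathcal O_2$, and put $Q=d\,\bar z_2^\top G^{-1}\bar z_3$.

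The half-length of the interval is $2\hat q(S^c)+C\sqrt{\hat T}$.

We follow Appendix A.2 with $f=b$. Lemma 1 with $N=d$ gives $H\lesssim1$, and as before $\vartheta^\top G\vartheta\lesssim d(T+\delta)$. Hence $T\lesssim\bar Q+\delta$, where now $\bar Q=d\,z^\top G^{-1}z$. Bound (6) holds with $ds/n$ in place of $s$.

Since $p\le\kappa q$, we have $\Sigma\preceq\kappa\int\psi\psi^\top dq$. Lemma 2 with $N=d$ therefore gives $\mathbb E(ds/n)^2\le16\kappa^2\delta^2$ and $\mathbb E\bar Q\le2\kappa\|b\|_p^2$. So (7) still holds, and $\mathbb E\hat T\lesssim\|b\|_p^2+\delta$.

Because $1/w\le\sqrt2+2h$,
$$\int|b|\,dq\le\big\{(\sqrt2+2H)\kappa T\big\}^{1/2}+\frac{CdH}m\lesssim\sqrt{\hat T}.$$
Together with (1), this proves coverage. By (9) and $p\le\kappa q$, both $\mathbb Eq(S^c)$ and $\mathbb E\int_S(\hat\tau-\tau_o)^2dp$ are $\lesssim d/m$. The expected length is thus $\lesssim\Delta+\sqrt\delta$. Intersecting with $[-2,2]$ gives the upper bound.

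**Lower bounds.** Now $n=n_c$. If $d$ is bounded then so is $n$, and (10) suffices. Otherwise let $\epsilon=n/(2d)$ and $\zeta=1\wedge(\kappa-1)$, and fix a large integer $J\ge1/\gamma$. For $0\le i\le J$, put $\lambda_i=\epsilon(1+\zeta i/J)$. Let $\rho$ give the point $(\lambda_i,(-1)^iB)$ mass proportional to $\binom Ji/\lambda_i$.

The $J$th difference of a polynomial of degree less than $J$ vanishes. So $\int\lambda^tb^jd\rho=0$ for odd $j$ and $1\le t\le J$. On the other hand, $\int b\,d\rho=c_1B$ with $c_1=c_1(J,\kappa)>0$, because
$$\sum_{i=0}^J\frac{(-1)^i\binom Ji}{1+\zeta i/J}=\int_0^1(1-x^{\zeta/J})^Jdx>0 .$$

All priors below have $\lambda\in[\epsilon,(1+\zeta)\epsilon]$ and $|b|\le1/2$. Lemma 4 applies with $\omega_N=e^{-1}(\epsilon/2)^N/N!$, and it gives
$$(\chi^2)^{1/2}\le C\sum_t\frac{5^t\epsilon^{-t/2}m_t}{\sqrt{t!}} .$$
Also $d\epsilon^{J+1}\le n\epsilon^J\le2^{-J}$. The constants $C$ in the next two bounds are absolute.

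- Let $\Pi_0=\rho^0$ and $\Pi_1=\rho$. Then $m_0=m_1=0$, $m_t\le(2\epsilon)^tB^2$ for $t\le J$, and $m_t\le(2\epsilon)^t$ for all $t$. So $d\chi^2\le C(n^2B^4/d+2^{-J})$. Lemma 3 with $B=c(1\wedge d^{1/4}/\sqrt n)$ gives $\mathsf{Len}^\star(\mathcal P'_0,\mathcal P')\gtrsim1\wedge d^{1/4}/\sqrt n$.
- Let $\Pi_1=\rho$, and let $\Pi_0$ be its reflection in $b$. Then $m_t=0$ for $t\le J$, so $d\chi^2\le C2^{-J}$. Lemma 3 with $B=\underline\Delta\wedge\frac12$ gives $\mathsf{Len}^\star(\mathcal P'_{\underline\Delta},\mathcal P'_{\underline\Delta})\gtrsim1\wedge\underline\Delta$.

These two bounds give the stated rates. The second, with $\underline\Delta=1$, gives the claim about trial-only intervals. ∎

### A.7 Proof of Theorem 4

If $d>n^{3/2}$, where $n$ is the fold size, report $[-2,2]$. Otherwise, for each arm $a$, apply Proposition 1 to the features $g'(\hat\theta_a^\top\phi)\phi$ and the trial response
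$$W=\frac{1\{A=a\}Y}{\mathbb P(A=a\mid X)}-g(\hat\theta_a^\top\phi(X)).$$
Put $t=(\theta_a-\hat\theta_a)^\top\phi$ and $f=g'(\hat\theta_a^\top\phi)\,t$. With extrema taken over $[-B_0,B_0]$,
$$|b-f|\le\tfrac12\max|g''|\,t^2,\qquad bf\ge(\min g')^2t^2 .$$
The hypotheses of Proposition 1 therefore hold with $B$ and $L$ depending only on $g,B_0,\eta$. Also $\|b\|_p\le\hat\Delta$.

The target mean of $Y(a)$ is $\int g(\hat\theta_a^\top\phi)\,dq+\int b\,dq$. We estimate the first term using $\hat q$, with variance $\lesssim1/m$, and the second by $\hat b$. This gives an interval of level $1-\alpha/2$ for each arm. Take the difference of the two intervals and intersect it with $[-2,2]$. The length bound follows from $\mathbb E\hat T\lesssim\hat\Delta^2+\delta$ and $\delta\le n^{-1/2}$. ∎
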